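# Blind Beamforming for Intelligent Reflecting Surfaces with Weak, Slowly Fading Channels: The Optimal SNR and a Critical Surface Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Blind beamforming configures an intelligent reflecting surface (IRS) from received power alone. Lai, Li, and Shen found in field tests that gradient sampling does this much better than uniform sampling, but their guarantee for it is only first-order stationarity. This work determines the highest signal-to-noise ratio (SNR) that any blind method can sustain in the following setting. The $N$ reflected channels are independent Gauss–Markov Rayleigh processes with coherence time $\tau$ and per-element SNR $\beta$, the direct path is static, and one noisy power reading is available per symbol. We let $\tau\to\infty$ with $\tau\beta\to0$ and $N$ proportional to $N_c=2/(\beta\sqrt\tau)$. For constant-modulus symbols, the optimal long-run SNR converges to the root of a scalar equation involving the Fisher information of one reading. The same holds for Gaussian symbols when that root is at most one. A modified gradient sampling algorithm attains the optimum, even with binary phase shifts. Without a direct path, $N_c$ is a sharp threshold for both symbol types. Below it, no blind method improves on random phases by more than a factor polylogarithmic in $\tau$. Above it, the modified gradient sampling improves on them by a factor of order $\sqrt\tau$, whereas uniform sampling gains only a constant factor.

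## I. Introduction

An intelligent reflecting surface (IRS) is an array of reflective elements (REs) whose phase shifts are tuned so that the reflected signals add up at a receiver. The channel through a single RE is often too weak to measure. For this reason, prototypes rely on *blind beamforming* [2]–[4], which chooses the phase shifts from received power readings.

Lai, Li, and Shen [1] cast blind beamforming as a bandit problem. They asked how much one should explore, and whether anything explores better than uniform sampling. We answer both questions, relative to all possible algorithms, for weak and slowly fading channels. The reflected channels are independent Gauss–Markov Rayleigh processes with per-element SNR $\beta$ and coherence time $\tau$. The direct path has a fixed amplitude $h_0$. In the limit $\tau\to\infty$, $\tau\beta\to0$, $\tau(N\beta)^2\to\alpha\in(0,\infty)$, we prove the following.

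- For constant-modulus symbols, the optimal long-run SNR converges to the largest root $S^\star$ of
$$\sqrt S=h_0+\tfrac12\sqrt{\alpha SJ(S)},\tag{1}$$
where $J(S)$ is the Fisher information that a power reading carries about the SNR. The same is true for Gaussian symbols if $S^\star\le1$.
- A variant of the gradient sampling in [1] attains $S^\star$ with any number $K\ge2$ of phase shifts. It spends half of the reflection power on exploration.
- If $h_0=0$, there is a phase transition at $\alpha=4$, that is, at $N_c=2/(\beta\sqrt\tau)$ REs. Below it every blind method has SNR $O(N\beta\log^8\tau)$, which tends to zero. Above it the proposed method has SNR bounded away from zero, while uniform sampling stays at $O(N\beta)$.
- If $h_0=0$ and the symbols have constant modulus, no method that observes the complex received signal exceeds $\alpha/4$, whereas $S^\star\ge\alpha/8-1/2$. Far above the threshold, channel estimation can therefore add at most about 3 dB.

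With known channels, the SNR grows quadratically in $N$, and binary phase shifts lose about 3.9 dB [5]. Without them, the conditional sample mean (CSM) method achieves quadratic growth on a static channel from $O(N^2\log^3N)$ samples [3]. Independent gradient bandits can be trapped on general reward tables [6]. Thompson sampling with complex-valued pilots has a conditional regret bound [7]. None of these works identifies the best SNR that can be sustained while the channel changes.

Random perturbation with scalar feedback has also been used to track channels in transmit beamforming [8], [9]. Those analyses concern particular algorithms. Gencel, Rasekh, and Madhow [10] asked whether coherent gain can be bootstrapped when the per-node SNR vanishes with the array size, and obtained a largely negative answer for the one-bit algorithm of [9]. Our threshold settles the corresponding question for power feedback in the present model.

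The closest theoretical work is on bandit phase retrieval [11] and ridge bandits [12]. These papers show that adaptive measurements learn much faster than non-adaptive ones, and [13] obtains comparable rates by stochastic gradient descent. They treat a static parameter and continuous actions, and determine rates up to constant and logarithmic factors. Locating a threshold requires the exact constant, so our main task is a converse that loses nothing.

Several ingredients are borrowed. Bounding an adaptive learner through its accumulated information follows [11], [12]. Measuring the decay of information by hypercontractivity [14] goes back to [15]. Our auxiliary tracker uses a projected gradient step, as in [13], and the squared-distance potential of online regression [16].

*Notation:* The conjugate and conjugate transpose are $(\cdot)^*$ and $(\cdot)^H$, and $[x]^+=\max\{x,0\}$. For a process $V_t$, write $\Delta V_t=V_{t+1}-V_t$ and $\langle V\rangle_T=\frac1T\sum_{t=1}^T\mathbb E V_t$. Logarithms are natural. Constants $C$ may depend on $\alpha,h_0,K$ and may change from line to line. Auxiliary symbols are local to their section.

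## II. System Model

A single-antenna link is assisted by an IRS with $N$ REs. Each block carries one symbol, and the noise power is normalized to one. The direct channel $h_0\ge0$ is constant. The normalized reflected channels $\mathbf h^t=(h_1^t,\dots,h_N^t)$ obey
$$\mathbf h^{t+1}=r\mathbf h^t+\gamma\mathbf w^t,\qquad \gamma=\tau^{-1/2},\qquad r=\sqrt{1-1/\tau},\tag{2}$$
where $\tau>1$ and $\mathbf h^1,\mathbf w^1,\mathbf w^2,\dots$ are independent $\mathcal{CN}(0,\mathbf I)$.

In block $t$, RE $n$ applies a phase shift $\theta_n^t\in\Phi_K=\{0,2\pi/K,\dots,2\pi(K-1)/K\}$. The received signal is
$$Y_t=G_tX_t+Z_t,\qquad G_t=h_0+\sqrt\beta\sum_{n=1}^Nh_n^te^{j\theta_n^t},$$
and the SNR is $S_t=|G_t|^2$. The noise $Z_t$ is i.i.d. $\mathcal{CN}(0,1)$. The symbols $X_t$ are i.i.d., and are either of *constant modulus*, $|X_t|=1$, or *Gaussian*, $X_t\sim\mathcal{CN}(0,1)$. Channels, symbols, and noise are mutually independent. We also write
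$$G_t=h_0+\sqrt\rho\,\mathbf a_t^H\mathbf h^t,\qquad \rho=N\beta,\qquad\|\mathbf a_t\|=1 .$$
Thus $\rho$ is the reflected SNR under random phases.

The controller observes only $R_t=|Y_t|^2$. A *blind policy* chooses the phase shifts in block $t$ from $R_1,\dots,R_{t-1}$ and an independent random seed. It may know all model parameters. Define
$$\mathrm{SNR}_{\rm opt}=\sup_{\text{blind policies}}\ \limsup_{T\to\infty}\,\langle S\rangle_T .$$
We fix $h_0$ and $K\ge2$, and study the regime
$$\tau\to\infty,\qquad \tau\rho^2\to\alpha\in(0,\infty),\qquad\tau\beta\to0.\tag{3}$$
The last condition says that a single RE delivers negligible energy in one coherence time, so its channel cannot be estimated. In this regime $\rho$ is of order $\tau^{-1/2}$, $N\to\infty$, and $N/N_c\to\sqrt\alpha/2$. Unlike [1], we allow the channels to vary and do not assume that the SNR is observed exactly.

## III. An Information Perspective of Existing Blind Beamforming Methods

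### A. Information in a Power Reading

At SNR $S$, the reading has density
$$p(R|S)=\begin{cases}e^{-S-R}F(SR),&\text{constant-modulus symbols},\\ (1+S)^{-1}e^{-R/(1+S)},&\text{Gaussian symbols},\end{cases}$$
where $F(u)=\sum_{i\ge0}u^i/(i!)^2$. Define
$$s(R;S)=\partial_S\log p(R|S),\qquad J(S)=\int s^2p\,dR,\qquad I(S)=SJ(S).$$

**Proposition 1.** The following hold for both symbol types.

(a) $|\partial_S^ip|\le C_i(1+R)^ip$. The function $J$ is continuously differentiable and strictly decreasing, with $J(0)=1$ and $(1+S)^{-2}\le J(S)\le C/(1+S)$.

(b) For each $k\ge1$, if $\omega=|S'-S|/\sqrt{1+S}$ is at most a constant $c_k>0$, then in $L^k(p(\cdot|S))$,
$$\|s(\cdot;S)\|\le\frac{C_k}{\sqrt{1+S}},\qquad\Big\|\frac{p(\cdot|S')}{p(\cdot|S)}-1-(S'-S)s(\cdot;S)\Big\|\le C_k\omega^2.$$

(c) For Gaussian symbols, $J(S)=(1+S)^{-2}$. For constant-modulus symbols, $I$ is increasing and strictly concave, and $\frac1{1+2S}\le J(S)\le\frac1{2S}$.

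*Proof:* For Gaussian symbols, $R/(1+S)$ is standard exponential, and all claims follow by differentiating the density and applying Taylor's theorem.

Now consider constant modulus. We have $0\le F^{(i)}\le F$ and $1\le F(u)\le e^{2\sqrt u}$. These give the derivative bound, the smoothness of $J$, and, by Taylor's theorem, part (b) for $S\le1$.

For $S>1$, regard $R$ as $|Y|^2$ with $Y\sim\mathcal{CN}(\sqrt S,1)$. The bounds in (b) hold for this Gaussian family, since the mean moves by $O(\omega)$ and each derivative in $S$ contributes a factor $O(S^{-1/2})$. They pass to $R$ by conditional expectation.

Next, $s(R;0)=R-1$ gives $J(0)=1$. Since $R$ has mean $1+S$ and variance $1+2S$, the Cramér–Rao inequality gives $J\ge1/(1+2S)$.

To prove concavity, put $x=uF''/F'$ and $y=uF'/F-x$. The identity $uF''+F'=F$ yields
$$u\frac{dx}{du}=(1+x)y,\qquad u\frac{dy}{du}=x-2xy-y^2.$$
The power series of $F$ gives $y=x-\frac43x^2+O(x^3)$. While $y>0$, $x$ increases with $u$. Regarding $y$ as a function of $x$, we get
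$$(1+x)yy'=x-2xy-y^2.\tag{4}$$
Initially $y'>0$ and $y''<0$.

At a first zero of $y'$, (4) would give $1-2y=y^2/x>0$. Its derivative would give $(1+x)yy''=1-2y>0$, which is impossible at such a zero. Hence $y'>0$ throughout, and (4) forces $0<y<1/2$.

At a first zero of $y''$, differentiating (4) twice would give $(1+x)yy'''=-4y'(1+y')<0$, which is again impossible. So $y$ is a strictly concave function of $x$.

Let $f_S(u)=S^{-2}e^{-S-u/S}uF'(u)$. Termwise integration gives $\int f_S=1$ and $\int xf_S=S$. Substituting $u=SR$ in $J=-\int p\,\partial_S^2\log p\,dR$ gives $\int yf_S=I(S)$. In particular $I\le1/2$.

We finish with the variation-diminishing argument of [17]. Let $0<S_1<S_2<S_3$ with $S_2=\lambda S_1+(1-\lambda)S_3$, and set $g=\lambda f_{S_1}+(1-\lambda)f_{S_3}-f_{S_2}$. The ratio $g/f_{S_2}$ is strictly convex in $u$. Also $g$ is orthogonal to $1$ and to the increasing function $x$. It therefore has exactly two sign changes, in the pattern $+,-,+$.

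Let $\ell(x)$ be the affine function that agrees with $y$ at these two points. Then $y-\ell$ has the opposite sign pattern, so $\int yg=\int(y-\ell)g<0$. This is strict concavity of $I$. Since $I\ge0$ and $I(0)=0$, it follows that $I$ increases and $J=I/S$ strictly decreases. ∎

By Proposition 1, $h_0/\sqrt S+\frac12\sqrt{\alpha J(S)}$ strictly decreases to zero. The number $S^\star$ in (1) is the point where this function equals one. If $h_0=0$ and $\alpha\le4$, there is no such positive point and $S^\star=0$.

### B. Decay of Information

Consider an observer with an independent seed who makes finitely many successive observations in each block. Given the whole channel process, the seed, and the earlier observations, each observation in block $i$ is assumed to have a density that depends on the channels only through $\mathbf h^i$.

For each observation, choose a positive *reference density*. It may depend on the seed and the earlier observations, but not on the channels. Let $\lambda_i$ be the sum, over the observations of block $i$, of the log-ratio of the true density to the reference density.

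**Proposition 2.** Fix $t$ and $\kappa\in(0,1)$, and define $\kappa_i$ by $\frac{\kappa_i}{1-\kappa_i}=r^{2(t-i)}\frac\kappa{1-\kappa}$. If the unit vector $\mathbf b$ is determined by the seed and the observations up to block $t$, then
$$\mathbb E\exp\Big(\kappa(1-\kappa)|\mathbf b^H\mathbf h^t|^2-\sum_{i\le t}\kappa_i\lambda_i\Big)\le\kappa^{-\kappa}\le2 .$$

*Proof:* All norms below are taken under $\mathcal{CN}(0,\mathbf I)$. Let $(\mathcal Tg)(\mathbf h)=\mathbb Eg(r\mathbf h+\gamma\mathbf w)$. Nelson's inequality [14] states that $\|\mathcal Tg\|_{k'}\le\|g\|_k$ whenever $1<k\le k'$ and $k-1\ge r^2(k'-1)$. The exponents $k_i=1/(1-\kappa_i)$ satisfy $k_{i-1}-1=r^2(k_i-1)$.

Let $\mathbb Q$ be the law under which the observations follow the reference densities, independently of the channels. With the seed and observations fixed, put
$$g_i(\mathbf h)=\mathbb E\Big[\exp\sum_{l\le i}\lambda_l/k_l\ \Big|\ \mathbf h^i=\mathbf h\Big],\qquad g_0=1.$$
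The process (2) is Markov and reversible, so $g_i=e^{\lambda_i/k_i}\mathcal Tg_{i-1}$.

For each $\mathbf h$, the $\mathbb Q$-average of $e^{\lambda_i}$ over the observations of block $i$ equals one. Jensen's and Nelson's inequalities now give
$$\mathbb E_{\mathbb Q}\|g_i\|_{k_i}\le\mathbb E_{\mathbb Q}\|\mathcal Tg_{i-1}\|_{k_i}\le\mathbb E_{\mathbb Q}\|g_{i-1}\|_{k_{i-1}}\le\dots\le1.$$
The function $f(\mathbf h)=\kappa e^{(1-\kappa)|\mathbf b^H\mathbf h|^2}$ has $\|f\|_1=1$. By a change of measure and Hölder's inequality,
$$\mathbb E\big[f(\mathbf h^t)^\kappa e^{-\sum\kappa_i\lambda_i}\big]=\mathbb E_{\mathbb Q}\|f^\kappa g_t\|_1\le\mathbb E_{\mathbb Q}\|g_t\|_{k_t}\le1.\qquad∎$$

### C. The Limit of Uniform Sampling

Say that a policy *explores non-adaptively* if its exploration blocks and their phase shifts depend only on the seed, and it uses only the readings from those blocks. This covers CSM, random-max sampling, and the $\epsilon$-greedy method of [1], with any $\epsilon$ and any way of discarding old samples.

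**Proposition 3.** If $h_0=0$, every such policy has $\mathbb ES_t\le\rho(2+8\tau\rho^2)$ for all $t$.

*Proof:* Apply Proposition 2 to the exploration readings, with reference density $p(\cdot|0)$, $\kappa=1/2$, and $\mathbf b=\mathbf a_t$.

The Kullback–Leibler divergence of $p(\cdot|S)$ from $p(\cdot|0)$ is at most $S^2$. For Gaussian symbols it equals $S-\log(1+S)$. For constant modulus it is at most $\log\int p(R|S)^2/p(R|0)\,dR=\log F(S^2)\le S^2$.

In an exploration block, $S_i$ is exponential with mean $\rho$, so $\mathbb E\lambda_i\le2\rho^2$. Since $\sum_i\kappa_i\le\tau$, Jensen's inequality gives $\frac14\mathbb E|\mathbf a_t^H\mathbf h^t|^2\le2\tau\rho^2+\frac12\log2$. ∎

Without a direct path, the SNR of these methods therefore tends to zero in regime (3), however large $\alpha$ is.

## IV. Proposed Gradient Sampling with Forgetting

### A. The Algorithm

As in [1], each RE keeps a preference $H_n(\varphi)$ for each phase shift and moves it along the gradient bandit direction. We make three changes. The preferences decay at the same rate as the channel. The softmax is replaced by a positive part, so that the update acts on the probabilities as in a linear learning automaton [18]. The centered reward is replaced by a normalized score.

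> **Algorithm 1: Gradient Sampling with Forgetting**
>
> Initialize $H_n^1(\varphi)=0$ and $\bar R_1=1$. For $t=1,2,\dots$:
>
> 1. Draw the $\theta_n^t$ independently with probabilities $\pi_n^t(\varphi)\propto[1/K+H_n^t(\varphi)]^+$, and read $R_t$.
> 2. Set $\tilde S_t=[\bar R_t-1]^+$. Let $\delta_t$ be $s(R_t;\tilde S_t)/\sqrt{J(\tilde S_t)}$, clipped to $[-\tau^{1/8},\tau^{1/8}]$.
> 3. Set $H_n^{t+1}(\varphi)=r\big[H_n^t(\varphi)+\gamma\delta_t\big(\mathbf 1\{\varphi=\theta_n^t\}-\pi_n^t(\varphi)\big)\big]$.
> 4. Set $\bar R_{t+1}=(1-\gamma)\bar R_t+\gamma R_t$.

**Remark 1.** The update uses $\tau$ and the symbol type, but not $\beta$ or $h_0$. It costs $O(NK)$ operations per block. For Gaussian symbols, the unclipped $\delta_t$ is simply $R_t/(1+\tilde S_t)-1$.

### B. Convergence Analysis

We work in regime (3). Write $V=O_*(\varepsilon)$ if $\mathbb E|V|^k=O(\varepsilon^k)$ for every $k$, uniformly in $t$. Define $o_*(\varepsilon)$ likewise. These bounds multiply by Hölder's inequality and are preserved by conditional expectation. We use Burkholder's inequality [19] in the following form: Hilbert-space martingale differences satisfy $\|\sum_id_i\|_{L^k}^2\le C_k\sum_i\|d_i\|_{L^k}^2$ for $k\ge2$.

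The first step shows that the controller knows only a vanishing fraction of the channel vector.

**Proposition 4.** Let $c_1,\dots,c_N$ be uniformly bounded numbers known to the controller at the start of block $t$. Then $\sqrt\beta\sum_nc_nh_n^t=O_*(1)$, and each of
$$\frac1N\sum_nc_n(|h_n^t|^2-1),\qquad\frac1N\sum_nc_n(h_n^t)^2,\qquad\frac1{N^{3/2}}\sum_n|h_n^t|^3$$
is $o_*(1)$.

*Proof:* Condition on the seed and on all earlier pairs $(X_i,Y_i)$. By the Kalman filter, $\mathbf h^t$ is then $\mathcal{CN}(\hat{\mathbf h},\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$ and
$$\hat{\mathbf h}=\sum_{i<t}r^{t-i}\mathbf u_i\epsilon_i,\qquad\mathbf I-\boldsymbol\Sigma=\sum_{i<t}r^{2(t-i)}\mathbf u_i\mathbf u_i^H.$$
Here the innovations $\epsilon_i$ are conditionally $\mathcal{CN}(0,1)$, and $\|\mathbf u_i\|^2\le\rho|X_i|^2$. Thus $\|\hat{\mathbf h}\|^2$ and $\operatorname{tr}(\mathbf I-\boldsymbol\Sigma)$ are $O_*(\tau\rho)$.

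The vector $\tilde{\mathbf h}=\boldsymbol\Sigma^{-1/2}(\mathbf h^t-\hat{\mathbf h})$ is standard Gaussian and independent of the $c_n$. Because $(\mathbf I-\boldsymbol\Sigma^{1/2})^2\preceq\mathbf I-\boldsymbol\Sigma$,
$$\|\mathbf h^t-\tilde{\mathbf h}\|=O_*(\sqrt{\tau\rho}).$$
By (3), this is both $O_*(\rho^{-1/2})$ and $o_*(\sqrt N)$. The claims hold for $\tilde{\mathbf h}$ by independence. They transfer to $\mathbf h^t$ by the Cauchy–Schwarz inequality and $\|\cdot\|_3\le\|\cdot\|_2$. ∎

The state of the algorithm is summarized by
$$\mu_n^t=\sum_\varphi H_n^t(\varphi)e^{j\varphi},\qquad W_t=h_0+\sqrt\beta\sum_nh_n^t\mu_n^t,\qquad q_t=\frac{\|\boldsymbol\mu^t\|^2}N.$$
Up to a negligible error, $W_t$ is the mean of $G_t$ over the sampled phases, and $1-q_t$ is the fraction of the reflection power that is random. Let $\mathbb E_t$ denote expectation given $\mathbf h^t$ and all earlier blocks.

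**Proposition 5.** In every block, $\Delta W_t=O_*(\tau^{-3/4})$ and $\Delta q_t=o_*(\tau^{-1/2})$, and both increments have conditional means $O_*(1/\tau)$. From $\tau^{2/3}$ blocks after initialization onward,
$$\tau\mathbb E_t\Delta W_t=h_0-W_t+(1-q_t)\sqrt{\alpha J(|W_t|^2)}\,W_t+o_*(1)(|W_t|+\sqrt\rho),\tag{5}$$
$$\tau\mathbb E_t|\Delta W_t|^2=\rho(1+o_*(1)),\qquad\tau\mathbb E_t\Delta q_t=1-2q_t+o_*(1).\tag{6}$$

*Proof:* We drop the index $t$. The numbers $1/K+H_n(\varphi)$ sum to one over $\varphi$. A nonpositive one receives no gradient step, so none falls below $-\tau^{-3/8}$. Hence $\bar\mu_n=\mathbb E_te^{j\theta_n}$ equals $\mu_n+O(\tau^{-3/8})$.

Put $\xi_n=e^{j\theta_n}-\bar\mu_n$ and write $G=\bar W+D$, where $D=\sqrt\beta\sum_nh_n\xi_n$. The $\xi_n$ are conditionally independent, centered, and bounded. Proposition 4 therefore gives
$$W=O_*(1),\qquad\bar W-W=O_*(\tau^{-3/8})=o_*(\sqrt\rho),\qquad D=O_*(\sqrt\rho),$$
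$$\mathbb E_t|D|^2=\rho(1-q+o_*(1)),\qquad\mathbb E_tD^2=o_*(\rho),\qquad\mathbb E_t[|D|^2D]=o_*(\rho^{3/2}).\tag{7}$$
It follows that $R$ and $\tilde S$ are $O_*(1)$. By Proposition 1(a), so is the unclipped $\delta$. Clipping thus changes $\delta$ by $O_*(\tau^{-k})$ for every $k$, and may be ignored.

The update is $\boldsymbol\mu^{t+1}=r(\boldsymbol\mu+\gamma\delta\boldsymbol\xi)$. Together with (2), it gives
$$\Delta W=-\frac{W-h_0}\tau+r^2\gamma\delta D+\gamma\sqrt\beta\sum_nw_n\mu_n^{t+1},\tag{8}$$
$$\Delta q=-\frac q\tau+\frac{2r^2\gamma\delta\operatorname{Re}(\boldsymbol\mu^H\boldsymbol\xi)}N+\frac{r^2\delta^2\|\boldsymbol\xi\|^2}{N\tau}.\tag{9}$$
The last term of (8) is conditionally $\mathcal{CN}(0,\rho q_{t+1}/\tau)$, and $\boldsymbol\mu^H\boldsymbol\xi/N=O_*(N^{-1/2})$. This proves the bounds on the increments.

Let $f(S)$ be the mean of the unclipped $\delta$ at SNR $S$, with $\tilde S$ fixed. By Proposition 1(a), its first two derivatives are polynomially bounded in $(S,\tilde S)$, and $f'(\tilde S)=\sqrt{J(\tilde S)}$. Expanding $f(|\bar W+D|^2)$ and using $\mathbb E_tD=0$, we obtain
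$$\mathbb E_t[\delta D]=f'(|\bar W|^2)\,\mathbb E_t\big[\bar W|D|^2+\bar W^*D^2+|D|^2D\big]+O_*(\rho^{3/2})(|W|+\sqrt\rho).\tag{10}$$
Similarly, $f(|G|^2)-f(|\bar W|^2)=O_*(\sqrt\rho)$. The middle term of (9) therefore has conditional mean $O_*(\gamma\sqrt{\rho/N})=O_*(\sqrt{\tau\beta}/\tau)$, which is $o_*(1/\tau)$. Both conditional means are thus $O_*(1/\tau)$.

Finally, $\mathbb E_tR=1+|W|^2+o_*(1)$, and $\bar R$ is a geometric average with memory $\sqrt\tau$. Its martingale error is $O_*(\tau^{-1/4})$. Its lag error is $\sqrt\tau\cdot O_*(\tau^{-3/4})$. After $\tau^{2/3}$ blocks the initial value is negligible, so $\tilde S=|W|^2+o_*(1)$.

Consequently, $f'(|\bar W|^2)=\sqrt{J(|W|^2)}+o_*(1)$. Also, the second moment of $\delta$ given the phases is $1+o_*(1)$, because it equals one at SNR $\tilde S$ and has a polynomially bounded derivative. Substituting (7) and (10) into (8) and (9), with $\tau\gamma\rho\to\sqrt\alpha$, proves (5) and (6). ∎

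**Theorem 1 (Achievability).** Consider regime (3), with either symbol type and any $K\ge2$.

(a) If $h_0=0$, Algorithm 1 satisfies $\liminf_{T}\langle S\rangle_T\ge S^\star-o(1)$.

(b) If $h_0>0$, then for each $\varepsilon>0$ there is $A$ such that Algorithm 1, restarted every $\lceil A\tau\rceil$ blocks, satisfies $\liminf_{T}\langle S\rangle_T\ge S^\star-\varepsilon-o(1)$.

*Proof:* Since $S_t=|W_t|^2+o_*(1)$, it suffices to study $W_t$. Solving the linear recursion in (6) and applying Burkholder's inequality gives
$$q_t=\tfrac12(1-e^{-2t/\tau})+o_*(1),\tag{11}$$
where $t$ is counted from the last initialization.

We first prove (b). Each period starts at $W=h_0$. Over one period, the martingale part of $W$ has second moment $O(\tau^{-1/2})$. By (5), (11), Doob's inequality, and Gronwall's lemma, $W_{\lceil u\tau\rceil}$ converges in probability, uniformly for $0<u\le A$, to the solution of
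$$\dot w=h_0-w+\tfrac12(1+e^{-2u})\sqrt{\alpha J(|w|^2)}\,w,\qquad w(0)=h_0.$$
The vector field is locally Lipschitz, and the estimates are uniform over periods.

The solution is real, bounded, and at least $h_0$. Up to a term $O(e^{-2u})$, its derivative is positive below $\sqrt{S^\star}$ and negative above it. Hence $w(u)\to\sqrt{S^\star}$. Choose $A$ with $A^{-1}\int_0^Aw^2\,du\ge S^\star-\varepsilon$ and apply Fatou's lemma.

For (a), we may assume $\alpha>4$. Put $P=|W|^2$ and $\Psi(P)=\sqrt{\alpha J(P)}-2$. The function $\Psi$ strictly decreases and vanishes at $S^\star$. For $t\ge\tau^2$, Proposition 5 and (11) give
$$\tau\mathbb E_t\Delta P=P\Psi(P)+\rho+o_*(1)(P+\rho),\qquad\tau\mathbb E_t(\Delta P)^2\le4P\rho+o_*(1)\rho(P+\rho).$$
We use two test functions. Each has expectation bounded in $t$, so its average increment tends to zero as $T\to\infty$.

The first is $(P-S^\star)^2$. It gives
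$$\limsup_T\big\langle P(S^\star-P)\Psi(P)\big\rangle_T=o(1).$$
The integrand is nonnegative, and is bounded away from zero outside any neighborhood of $\{0,S^\star\}$. So, for each $\varepsilon>0$, $P$ is within $\varepsilon$ of $0$ or $S^\star$ in all but an $o(1)$ expected fraction of the blocks.

The second is $V=\log(P+a\rho)$, where $a=10/\Psi(0)$. Here $\Delta V=\log(1+z)$ with $z=\Delta P/(P+a\rho)=O_*(\tau^{-1/2})$. For $z\ge-1/2$ we have $\log(1+z)\ge z-z^2$. The event $z<-1/2$ has probability $O(\tau^{-k})$ for every $k$, and on it $\Delta V\ge-\log(1+P/(a\rho))$, so its contribution is negligible. With $v=P/(P+a\rho)$, we get
$$\tau\mathbb E_t\Delta V\ge v\Psi(P)+\frac{(1-v)(1-4v)}a+o_*(1).$$

Apart from the error term, the right side is bounded below everywhere. If $P\le\varepsilon$ and $\varepsilon$ is small, then $\Psi(P)\ge5/a$, so it is at least $1/a$. If $|P-S^\star|\le\varepsilon$, it is at least $-C\varepsilon-o(1)$. Since the average increment vanishes, the expected fraction of blocks with $P\le\varepsilon$ is at most $C\varepsilon+o(1)$. Letting $\varepsilon\to0$ proves (a). ∎

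## V. Optimality among All Blind Methods

In this section we assume only $\tau\to\infty$ and $\tau\rho^2\to\alpha$. We allow $\mathbf a_t$ to be any unit vector, which includes continuous phases and amplitude control. All estimates are uniform in $N$, $T$, and the policy. We abbreviate $\langle\cdot\rangle_T$ to $\langle\cdot\rangle$.

### A. An Auxiliary Tracker

The posterior of the channel given power readings is not Gaussian, and we do not compute it. Instead, we run a simple estimator alongside the given policy. We show that its squared error falls by twice the accumulated log-likelihood ratio, less an explicit noise cost. Proposition 2 permits the error to fall by only about once that ratio. The noise cost must therefore bound what has been learned.

Set $L=12\log\tau$, $M=L^3$, and $B=L^4$. Add a constant coordinate, indexed by $0$: write $\bar{\mathbf h}=(B,\mathbf h)$ and identify $\mathbf a$ with $(0,\mathbf a)$. This coordinate keeps the tracker $\mathbf m\in\mathbb C^{N+1}$ away from zero. Initially $\mathbf m=(B,\mathbf 0)$. Define
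$$\mathbf v=\frac{\mathbf m}{\|\mathbf m\|},\qquad e=\mathbf v^H(\bar{\mathbf h}-\mathbf m),\qquad d=\mathbf a^H(\bar{\mathbf h}-\mathbf m),$$
$$u=\|\bar{\mathbf h}\|^2-\|\bar{\mathbf h}-\mathbf m\|^2=|\mathbf v^H\bar{\mathbf h}|^2-|e|^2,\qquad U=u-M|e|^2.$$
After the policy chooses $\mathbf a$, the tracker takes three steps.

1. *Side message.* Let $\Pi$ project onto the span of $(1,\mathbf 0)$, $\mathbf m$, and $\mathbf a$. Let $w=\|\Pi(\bar{\mathbf h}-\mathbf m)\|$. If $w^2+M|e|^2\le L$, the message is empty. Otherwise, it is the point $\mathbf z$ nearest to $\Pi(\bar{\mathbf h}-\mathbf m)$ in a cubic lattice of mesh $1/(2M)$ in that span, and $\mathbf m\leftarrow\mathbf m+\mathbf z$. The lattice is determined by $\mathbf m$ and $\mathbf a$. The policy does not see the message.

2. *Reading.* Put $\hat G=h_0+\sqrt\rho\,\mathbf a^H\mathbf m$, $\hat S=|\hat G|^2$, and $\mathbf a_\perp=\mathbf a-\mathbf v\mathbf v^H\mathbf a$. Set $\mathbf m\leftarrow\mathbf m+c\,\mathbf a_\perp$, where $c=\sqrt\rho\,\hat G\,s(R;\hat S)$.

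3. *Fading.* Set $\mathbf m\leftarrow r\mathbf m$ while the channel moves by (2).

The subscript $t$ refers to values just after Step 1. The rounding error in that step is at most $1/M$, so we always have
$$|d_t|\le\sqrt L,\qquad|e_t|\le1/L,\qquad|(\mathbf m_t)_0-B|\le\sqrt L,\qquad\|\mathbf m_t\|\ge B/2.\tag{12}$$
Define $q_t=|\mathbf v_t^H\mathbf a_t|^2$, $\nu_t=\rho\|\mathbf m_t\|^2$, $\sigma_t^2=\hat S_t/(1+\hat S_t)$, and the discounted noise cost
$$x_t=\rho^2\sum_{i<t}r^{2(t-i)}(1-q_i)I(\hat S_i).\tag{13}$$
Since $I(\hat S)\le C\sigma^2$, we have $0\le x_t\le C$ and $\langle x\rangle\le C\langle\sigma^2\rangle$.

**Proposition 6.** For large $\tau$, there are random variables $\eta_t\ge0$ such that
$$\nu_t\le x_t+\eta_t,\qquad\langle\eta\rangle\le CL^{-1/2}\big(\langle\sigma^2\rangle+\langle\nu\rangle\big)+C\rho L^8.$$

*Proof:* We follow the potential $U$ through the three steps.

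*Step 1.* Give the empty message reference probability $1-1/\tau$. Give the message $\mathbf z$ reference probability $e^{-\|\mathbf z\|^2/4}/(\tau\mathcal Z)$. The normalizer satisfies $\mathcal Z\le CM^6$, since the span has real dimension at most six. The message is a function of the current channel and the past. Its log-likelihood ratio $\lambda'$ is therefore minus the logarithm of its reference probability, and $\lambda'\ge0$.

For an empty message, $U$ is unchanged and $2\lambda'\le4/\tau$. For a nonempty message, $U$ increases by at least $w^2+M|e|^2-1$, while
$$2\lambda'\le2\log\tau+\tfrac34w^2+O(\log L).$$
Since $w^2+M|e|^2>12\log\tau$, the increase exceeds $2\lambda'$. In both cases, $U$ increases by at least $2\lambda'-4/\tau$.

*Step 2.* In this proof, $\mathbb E_t$ conditions on everything through Step 1, including $\mathbf h^t$. Take $p(\cdot|\hat S)$ as the reference density of the reading. Let $\lambda''$ be the log-likelihood ratio, and put $\mathrm{KL}=\mathbb E_t\lambda''\ge0$. Define
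$$\zeta=\rho\sigma^2+\rho^2L^4,\qquad d_\perp=\mathbf a_\perp^H(\bar{\mathbf h}-\mathbf m)=d-(\mathbf a^H\mathbf v)e,$$
$$\varepsilon=S-\hat S=2\sqrt\rho\operatorname{Re}(\hat G^*d)+\rho|d|^2,\qquad\varepsilon_\perp=2\sqrt\rho\operatorname{Re}(\hat G^*d_\perp).$$
Then $\zeta=O(\tau^{-1/2})$, and (12) gives
$$\omega:=\frac{|\varepsilon|}{\sqrt{1+\hat S}}\le3\sqrt{L\zeta},\qquad\frac{|\varepsilon-\varepsilon_\perp|}{\sqrt{1+\hat S}}\le\frac{3\sqrt\zeta}L.\tag{14}$$

Apply Proposition 1(b) to $z=p(R|S)/p(R|\hat S)-1$. For $z>-1$ we have $(1+z)\log(1+z)-z\le z^2/2+|z|^3$ and $(1+z)\log^2(1+z)\le z^2$. With $J=J(\hat S)$, these facts and Hölder's inequality yield
$$\mathbb E_ts=J\varepsilon+O\Big(\frac{\omega^2}{\sqrt{1+\hat S}}\Big),\qquad2\,\mathrm{KL}\le J\varepsilon^2+O(\omega^3),\qquad\mathbb E_t(\lambda'')^2=O(L\zeta),$$
$$\mathbb E_t|c|^2=\rho I(\hat S)+O(\zeta\omega),\qquad|\mathbb E_tc|=O(\zeta\sqrt L),\qquad\mathbb E_t|c|^k=O(\zeta^{k/2}).\tag{15}$$

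Because $\|\mathbf a_\perp\|^2=1-q$, the change in $u$ is
$$2\operatorname{Re}(c^*d_\perp)-(1-q)|c|^2=\varepsilon_\perp s-(1-q)|c|^2.$$
By (14) and (15), $\varepsilon_\perp\mathbb E_ts=J\varepsilon^2+O(\zeta/\sqrt L)$. The change in $u$ therefore has second moment $O(L\zeta)$ and mean at least
$$2\,\mathrm{KL}-\rho(1-q)I(\hat S)-C\zeta/\sqrt L.\tag{16}$$

Since $\mathbf a_\perp\perp\mathbf m$, this step does not decrease $\|\mathbf m\|$. Expanding $\mathbf m^H(\bar{\mathbf h}-\mathbf m)$ shows that the new value of $|e|$ is at most $|e+\chi|$, where
$$\chi=\frac{c^*d_\perp-(1-q)|c|^2}{\|\mathbf m\|}.$$
Here $|\mathbb E_t\chi|\le C\zeta L/B$ and $\mathbb E_t|\chi|^k\le C_k(\sqrt{\zeta L}/B)^k$. Hence $M(|e+\chi|^2-|e|^2)$ has mean $O(\zeta/L)$ and second moment $O(\zeta)$.

*Step 3.* With $\mathbf m,\mathbf v,u,e$ taken after Step 2, the new values are
$$u\mapsto r^2u+2r(1-r)B\operatorname{Re}m_0+2r\gamma\operatorname{Re}\big(\mathbf m^H(0,\mathbf w)\big),$$
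$$e\mapsto re+\mathbf v^H\big((1-r)B,\gamma\mathbf w\big).$$
By (12) and (15), the conditional $L^k$ norms of $m_0$, $e$, and $\|\mathbf m\|$ are $O(B)$, $O(1/L)$, and $O(\|\mathbf m_t\|)$. Also $1-r\le1/\tau$, and $\mathbf w$ is independent and centered. So this step replaces $U$ by $r^2U$ plus a term with conditional mean $O(L^8/\tau)$ and second moment $O(\|\mathbf m_t\|^2/\tau)$.

*Summing the steps.* Initially $U=B^2$. Let
$$\Lambda_t=\lambda_t'+\sum_{i<t}r^{2(t-i)}(\lambda_i'+\mathrm{KL}_i).$$
Separate each increment in Steps 2 and 3 into its conditional mean and a martingale difference. Iterating gives
$$U_t\ge2\Lambda_t-\frac{x_t}\rho-\frac C{\sqrt L}\sum_{i<t}r^{2(t-i)}\zeta_i-CL^8+\mathcal M_t,\tag{17}$$
where $\mathcal M_t$ is a discounted sum of martingale differences. By orthogonality,
$$\langle\mathcal M^2\rangle\le C\big(L\tau\langle\zeta\rangle+\langle\|\mathbf m\|^2\rangle\big).\tag{18}$$

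*Comparison with Proposition 2.* Use as observations the messages through block $t$ and the readings before block $t$. Take $\kappa=1/L$. Let $\mathbf b$ be a unit vector along the last $N$ coordinates of $\mathbf m_t$, chosen arbitrarily if they vanish. Since $\kappa_i/\kappa\le r^{2(t-i)}/(1-\kappa)$ and the terms of $\Lambda_t$ are nonnegative,
$$(1-\kappa)|\mathbf b^H\mathbf h^t|^2\le\frac{\Lambda_t}{1-\kappa}+\mathcal M_t'+L\,\Xi_t.\tag{19}$$
Here $\Xi_t$ is the exponential in Proposition 2, so $\mathbb E\Xi_t\le2$, and we used $\log\Xi_t\le\Xi_t$. The sum $\mathcal M_t'=\sum_{i<t}(\kappa_i/\kappa)(\lambda_i''-\mathrm{KL}_i)$ also obeys (18).

Put $\Gamma_t=|\mathbf v_t^H\bar{\mathbf h}^t|^2$. The definitions, the Cauchy–Schwarz inequality, and (12) give
$$U_t\le\Gamma_t\le B^2+|\mathbf b^H\mathbf h^t|^2,\qquad\|\mathbf m_t\|^2\le(1+\kappa)\Gamma_t+1.$$
Eliminating $\Lambda_t$ between (17) and (19) leaves $\Gamma_t$ with coefficient $2(1-\kappa)^2-1\ge1-4\kappa$. Thus $\nu_t\le x_t+\eta_t$, where
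$$\eta_t=\frac{Cx_t}L+C\rho\Big(L^{-1/2}\sum_{i<t}r^{2(t-i)}\zeta_i+L^8+|\mathcal M_t|+|\mathcal M_t'|+L\,\Xi_t\Big).$$

It remains to average. We have $\rho\tau\langle\zeta\rangle\le C(\langle\sigma^2\rangle+\rho L^4)$. With $Q=\langle\sigma^2\rangle+\langle\nu\rangle+\rho L^4$, (18) gives
$$\rho\langle|\mathcal M|+|\mathcal M'|\rangle\le C\sqrt{\rho LQ}\le CL^{-1/2}Q+C\rho L^{3/2}.$$
The claimed bound on $\langle\eta\rangle$ follows. ∎

### B. The Upper Bound

**Theorem 2 (Converse).** Let $\tau\to\infty$ and $\tau\rho^2\to\alpha\in(0,\infty)$. The following hold uniformly in $N$, $T$, and the policy.

(a) If the symbols have constant modulus, or are Gaussian with $S^\star\le1$, every blind policy has $\langle S\rangle_T\le S^\star+o(1)$.

(b) If $h_0=0$ and $\alpha<4$, then for either symbol type every blind policy has $\langle S\rangle_T=O(\rho\log^8\tau)$.

(c) If the symbols have constant modulus and the controller observes $X_t$ and $Y_t$, every policy has $\langle S\rangle_T\le(h_0+\sqrt\alpha/2)^2+o(1)$.

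*Proof:* The average $\langle\nu\rangle$ is finite because $\|\mathbf m_t\|\le\|\bar{\mathbf h}^t\|+1$. Proposition 6 then gives $\langle\nu\rangle\le C$ and $\langle\eta\rangle=o(1)$. Put $y_t=q_t\nu_t=\rho|\mathbf a_t^H\mathbf m_t|^2$. By (12) and Minkowski's inequality,
$$\hat S_t\le(h_0+\sqrt{y_t})^2,\qquad\langle S\rangle^{1/2}\le h_0+\langle y\rangle^{1/2}+\sqrt{\rho L}.\tag{20}$$

We begin with (b). Here $\hat S=q\nu$, and both $\sigma^2$ and $I(\hat S)$ are at most $\hat S$. By (13),
$$\langle x\rangle\le\tau\rho^2\langle q(1-q)\nu\rangle\le\tfrac14\tau\rho^2\langle\nu\rangle.$$
Proposition 6 yields $(1-\alpha/4-o(1))\langle\nu\rangle\le C\rho L^8$, and (20) completes the proof of (b).

For (a), let $\bar I=I$ for constant modulus, and $\bar I(S)=I(\min\{S,1\})$ for Gaussian symbols. By Proposition 1(c), $\bar I$ is concave, nondecreasing, and at least $I$. So
$$\phi(y)=\tfrac\alpha4\,\bar I\big((h_0+\sqrt y)^2\big)$$
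is concave and nondecreasing.

Fix any $y^\dagger>(\sqrt{S^\star}-h_0)^2$. The ratio $\bar I(S)/S$ strictly decreases, and $\bar I=I$ on an interval $[0,S_0]$ with $S_0>0$ and $S_0\ge S^\star$. The definition of $S^\star$ therefore gives $\phi(y^\dagger)<y^\dagger$. A supporting line of $\phi$ at $y^\dagger$ has slope $b\le\phi(y^\dagger)/y^\dagger<1$. Hence
$$0\le\phi(y)\le\ell(y):=y^\dagger+b(y-y^\dagger),\qquad 0\le b<1.$$

Let $y_t'=\min\{y_t,q_tx_t\}$. Then $y_t\le y_t'+\eta_t$ and $(1-q_t)x_t\le x_t-y_t'$. Moreover, $\alpha I(\hat S_t)\le4\ell(y_t')+4\eta_t$. Using (13) and the boundedness of $x_t$, and writing $\ell=\ell(y_t')$, we obtain
$$\begin{aligned}\frac\tau2(x_{t+1}^2-x_t^2)&=\alpha(1-q_t)x_tI(\hat S_t)-x_t^2+o(1)\\&\le4\ell\cdot(x_t-y_t')-x_t^2+C\eta_t+o(1)\\&\le4\ell\cdot(\ell-y_t')+C\eta_t+o(1)\\&\le4(1-b)y^\dagger(y^\dagger-y_t')+C\eta_t+o(1).\end{aligned}$$
The third line uses $4\ell x-x^2\le4\ell^2$. The fourth discards the term $-4b(1-b)(y^\dagger-y_t')^2$.

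The left side telescopes, and its sum is nonnegative because $x_1=0$. Thus $\langle y\rangle\le y^\dagger+o(1)$. Since $y^\dagger$ was arbitrary, (20) proves (a).

For (c), include the symbols in the seed and take $X_t^*Y_t\sim\mathcal{CN}(G_t,1)$ as the observation. In Step 2, use the reference law $\mathcal{CN}(\hat G,1)$ and $c=\sqrt\rho\,(X^*Y-\hat G)$. Then
$$\mathrm{KL}=\rho|d|^2,\qquad\mathbb E_t(\lambda'')^2=O(\rho L),\qquad c\sim\mathcal{CN}(\rho d,\rho).$$
Thus (16) and the accompanying moment bounds hold with $I\equiv1$ and $\sigma\equiv1$. The rest of the proof is unchanged, with $\phi\equiv\alpha/4$ and any $y^\dagger>\alpha/4$. ∎

### C. The Optimal SNR

**Theorem 3 (Optimal SNR and critical size).** Consider regime (3) with any $K\ge2$.

(a) If the symbols have constant modulus, or are Gaussian with $S^\star\le1$, then
$$\mathrm{SNR}_{\rm opt}\to S^\star.$$

(b) Let $h_0=0$, with either symbol type, and let $N_c=2/(\beta\sqrt\tau)$. The optimal gain over random phases satisfies
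$$\frac{\mathrm{SNR}_{\rm opt}}{N\beta}=\begin{cases}O(\log^8\tau),&\lim N/N_c<1,\\ \Theta(\sqrt\tau),&\lim N/N_c>1.\end{cases}$$
Policies that explore non-adaptively have gain $O(1)$ in both cases.

*Proof:* Part (a) combines Theorems 1 and 2(a). In (b), the first case is Theorem 2(b). In the second case $S^\star>0$, so Theorem 1 gives the lower bound, while (20) and $\langle\nu\rangle\le C$ give the upper bound. The last claim is Proposition 3. ∎

**Remark 2.** Let $h_0=0$. For Gaussian symbols, $S^\star=[\sqrt\alpha/2-1]^+$. The optimal SNR is therefore $[N/N_c-1]^++o(1)$ whenever $\lim N/N_c\le2$. For constant modulus, Proposition 1(c) gives
$$\alpha/8-1/2\le S^\star\le\alpha/8 .$$
Far above the threshold, the optimal SNR is then about $\tau\beta^2N^2/8$, so the quadratic growth in $N$ survives fading. This value is half of the bound in Theorem 2(c).

**Remark 3.** The limit does not depend on $K$, and the converse allows arbitrary unit-norm weights. Under the assumptions of Theorem 3(a), binary phase shifts are therefore as good as continuous ones, in contrast with the case of known channels [5]. By (11), the policy that attains the limit keeps half of its reflection power random in steady state.

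## VI. Conclusion

For independent Gauss–Markov Rayleigh channels in regime (3), equation (1) gives the optimal SNR of blind beamforming with constant-modulus symbols, and gradient sampling with forgetting attains it. Without a direct path, a nonvanishing SNR can be sustained exactly when $\lim N/N_c>1$, and non-adaptive exploration never sustains one.

The results are asymptotic, and they concern the modified algorithm rather than the original softmax rule of [1]. For Gaussian symbols with $S^\star>1$, we have shown that $S^\star$ is achievable but not that it is optimal. The exact optimum when $\tau\beta$ does not vanish also remains open.
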